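\documentclass[12pt,onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newcommand{\Amat}{\mathbf{A}}
\newcommand{\Dmat}{\mathbf{D}}
\newcommand{\Hmat}{\mathbf{H}}
\newcommand{\Imat}{\mathbf{I}}
\newcommand{\Pmat}{\mathbf{P}}
\newcommand{\Qmat}{\mathbf{Q}}
\newcommand{\Rmat}{\mathbf{R}}
\newcommand{\Tmat}{\mathbf{T}}
\newcommand{\Phimat}{\boldsymbol{\Phi}}
\newcommand{\gv}{\boldsymbol{g}}
\newcommand{\nv}{\boldsymbol{n}}
\newcommand{\pv}{\boldsymbol{p}}
\newcommand{\uv}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\wv}{\boldsymbol{w}}
\newcommand{\xv}{\boldsymbol{x}}
\newcommand{\yv}{\boldsymbol{y}}
\newcommand{\zv}{\boldsymbol{z}}
\newcommand{\alphav}{\boldsymbol{\alpha}}
\newcommand{\betav}{\boldsymbol{\beta}}
\newcommand{\ts}{^{\top}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

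\begin{document}

\title{A Short Proof of Anytime Convergence\\ for Lensless Compressive Imaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Yuan, Jiang, Huang and Wilford that their reconstruction algorithm SLOPE is {\em anytime}, meaning that its error decreases monotonically to zero. The proof consists of two inequalities: shrinkage does not increase the error, and the measurement update contracts it by a fixed factor. No case distinction or limit argument is needed, and an explicit linear rate is obtained for every step size in $(0,2)$ and every restricted isometry constant below one. We also show by an example that an identity used in the original proof to pass from pixels to coefficients cannot be omitted when patches cover the image unevenly.
\end{abstract}

\begin{IEEEkeywords}
Compressive sensing, anytime algorithm, soft thresholding, linear convergence.
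\end{IEEEkeywords}

\section{Introduction}

Compressive sensing~\cite{CandesTao,Donoho} recovers a sparse signal from a small number of linear measurements. The lensless camera~\cite{Huang13} takes such measurements of a scene with one sensor behind a programmable aperture. For this camera, Yuan, Jiang, Huang and Wilford~\cite{YJHW} developed SLOPE (Shrinkage of Local Overlapping Patches Estimator), which alternates soft thresholding of patch coefficients with a correction toward the measurements. It is a relative of the iterative shrinkage/thresholding algorithm (ISTA)~\cite{DDD} and of generalized alternating projection (GAP)~\cite{GAP}. The main theorem of~\cite{YJHW} states that, under the restricted isometry property (RIP), SLOPE converges monotonically to the truth if the thresholded iterates stay sparse and their $\ell_1$ norm never falls below the true one. Its proof takes several pages and gives no rate. Linear rates are known for related iterations~\cite{HLN,Wang,YJW}, but under more restrictive RIP conditions, so these results do not contain the theorem.

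In this paper, we prove the theorem in about ten lines. The observation is that the error is sparse after {\em every} shrinkage. The RIP can therefore be applied within one iteration, where it yields a contraction, whereas~\cite{YJHW} applies it only to identify a limit. The two inequalities that we combine have appeared separately before, and Section~\ref{Sec:relation} credits them. The resulting proof has the following features.
\begin{itemize}
\item It is self-contained, using only H\"older's inequality and orthogonal projections.
\item Monotonicity, convergence and a linear rate all follow from a single estimate.
\item For the coefficient recursion analyzed in~\cite{YJHW}, no hypothesis is added and three are removed: the upper RIP bound, the special initialization, and the $\ell_1$ minimality of the true coefficients.
\item It also covers the image-domain iteration, under two identities on which~\cite{YJHW} relies, and without treating a redundant patch transformation as invertible. One identity is implied by the conclusion; without the other, the statement is false.
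\end{itemize}

Section~\ref{Sec:Form} fixes the notation, and Section~\ref{Sec:Algo} presents the algorithm and the theorem. Section~\ref{Sec:Ex} gives two examples and Section~\ref{Sec:Col} concludes. The whole proof of the theorem is in Appendix~\ref{App:main}.

\section{Mathematical Formulation}
\label{Sec:Form}

\subsection{Patches and Coefficients}
Let $\Qmat\in\mathbb{R}^{N_c\times N}$ extract and stack the patches of an image with $N$ pixels. The diagonal matrix $\Dmat=\Qmat\ts\Qmat$ counts the patches containing each pixel, and every count is at least one. Let $\Tmat\in\mathbb{R}^{N_c\times N_c}$ be the orthonormal basis used on the patches, or on clusters of patches. The maps from an image to its coefficients and back are
\begin{equation}
\Phimat=\Tmat\ts\Qmat,\qquad \Hmat=\Dmat^{-1}\Qmat\ts\Tmat,
\end{equation}
where $\Dmat^{-1}\Qmat\ts$ averages overlapping patches. They are written ${\cal H}^{-1}$ and ${\cal H}$ in~\cite{YJHW}. We have $\Hmat\Phimat=\Imat$ and $\Hmat\Hmat\ts=\Dmat^{-1}$. The matrix $\Phimat\Hmat$ is symmetric and idempotent, hence an orthogonal projector.

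\subsection{Compressive Measurement}
The true image is $\xv^*=\Hmat\alphav^*$, where $\alphav^*$ has $K^*$ nonzero entries. The sensing matrix $\Amat\in\mathbb{R}^{M\times N}$ satisfies $\Amat\Amat\ts=\Imat$, and the measurements are
\begin{equation}
\yv=\Amat\xv^*=\Rmat\alphav^*,\qquad \Rmat=\Amat\Hmat.
\end{equation}
Since $\Rmat\Rmat\ts=\Amat\Dmat^{-1}\Amat\ts$, the matrix $\Rmat$ has full row rank and spectral norm $\|\Rmat\|\le1$. We write $\Rmat^\dagger=\Rmat\ts(\Rmat\Rmat\ts)^{-1}$. In~\cite{YJHW}, $\alphav^*$ is also assumed to solve
\begin{equation}\label{eq:bp}
\min_{\alphav}\|\alphav\|_1\quad\text{subject to}\quad\yv=\Rmat\alphav.
\end{equation}

\section{Reconstruction Algorithm}
\label{Sec:Algo}

\subsection{Summary of SLOPE}
Iteration $k$ first shrinks the current coefficients $\alphav_k$ with a threshold $\lambda_k>0$:
\begin{equation}\label{eq:shrink}
\beta_{k,i}={\rm sign}(\alpha_{k,i})\max\{|\alpha_{k,i}|-\lambda_k,\,0\},\qquad i=1,\dots,N_c.
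\end{equation}
It then moves toward the measurements with step size $\xi$. This update appears in~\cite{YJHW} in two forms:
\begin{align}
\text{coefficient form:}\quad&\alphav_{k+1}=\betav_k+\xi\Rmat^\dagger(\yv-\Rmat\betav_k),\label{eq:coef}\\
\text{image form:}\quad&\xv_{k+1}=\Hmat\betav_k+\xi\Amat\ts(\yv-\Rmat\betav_k),\quad\alphav_{k+1}=\Phimat\xv_{k+1}.\label{eq:image}
\end{align}
The algorithm is listed there in the image form, with $\xv_0=\Amat\ts\yv$ and $\alphav_0=\Phimat\xv_0$, while the proof is carried out for the coefficient form. To identify the two, \cite{YJHW} treats $\Phimat$ as a two-sided inverse of $\Hmat$ and uses
\begin{equation}\label{eq:ident}
\alphav^*=\Phimat\xv^*,\qquad \Hmat\Rmat^\dagger=\Amat\ts;
\end{equation}
see its equations (26)--(28) and the beginning of its Appendix. When $\Hmat$ is an orthonormal basis, (\ref{eq:ident}) holds and the two forms coincide. With overlapping patches they may differ, so we treat both.

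\subsection{Convergence of SLOPE}
Of the hypotheses of~\cite[Theorem~1]{YJHW}, we keep only the following.
\begin{enumerate}
\item[a)] There are $S^*\ge1$ and $\delta\in(0,1)$ such that $\|\Rmat\uv\|_2^2\ge(1-\delta)\|\uv\|_2^2$ for every $\uv$ with at most $S^*$ nonzero entries.
\item[b)] For every $k$, $\|\betav_k\|_1\ge\|\alphav^*\|_1$.
\item[c)] For every $k$, the number $m_k$ of nonzero entries of $\betav_k$ satisfies $m_k+K^*\le S^*$.
\end{enumerate}
Geometrically, shrinkage projects onto an $\ell_1$ ball, and b) says that this ball contains $\alphav^*$. Conditions a) and c) keep the remaining error at a fixed angle from the null space of $\Rmat$, so the measurement update removes a fixed share of it.

\begin{theorem}\label{thm:main}
Let $\Rmat$ have full row rank, $\yv=\Rmat\alphav^*$ and $\xi\in(0,2)$. Let $\alphav_k$ be generated by (\ref{eq:shrink}) and (\ref{eq:coef}) from any starting point. If a)--c) hold, then for every $k$
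\begin{equation}\label{eq:rate}
\|\alphav_{k+1}-\alphav^*\|_2^2\le\rho\,\|\alphav_k-\alphav^*\|_2^2,\qquad
\rho=1-\frac{\xi(2-\xi)(1-\delta)}{\|\Rmat\|^2}\in[0,1).
\end{equation}
In particular, $\alphav_k$ converges monotonically to $\alphav^*$, and the algorithm is anytime. Under (\ref{eq:ident}), the same is true of the image form (\ref{eq:image}).
\end{theorem}
\begin{IEEEproof}
Appendix~\ref{App:main} establishes the two steps
\begin{itemize}
\item[1)] $\|\betav_k-\alphav^*\|_2^2\le\|\alphav_k-\alphav^*\|_2^2$, from b);
\item[2)] $\|\alphav_{k+1}-\alphav^*\|_2^2\le\rho\,\|\betav_k-\alphav^*\|_2^2$, from a) and c).
\end{itemize}
Together they are (\ref{eq:rate}).
\end{IEEEproof}

The image form is settled completely when all pixels lie in equally many patches, as happens when all cyclic shifts of a patch are used.

\begin{corollary}\label{cor:even}
Let $\Dmat=c\Imat$ and $\xi\in(0,2)$, and suppose that the image form satisfies a)--c). Then $\alphav_k\to\alphav^*$ if and only if $\alphav^*=\Phimat\xv^*$, and in that case $\|\xv_{k+1}-\xv^*\|_2^2\le\rho\,\|\xv_k-\xv^*\|_2^2$ for every $k$.
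\end{corollary}
\begin{IEEEproof}
Each $\alphav_k=\Phimat\xv_k$ is fixed by $\Phimat\Hmat$, so convergence forces $\alphav^*=\Phimat\Hmat\alphav^*=\Phimat\xv^*$. Conversely, assume this equality. Since $\Hmat\Rmat^\dagger=\Dmat^{-1}\Amat\ts(\Amat\Dmat^{-1}\Amat\ts)^{-1}=\Amat\ts$, Theorem~\ref{thm:main} applies, and $\|\alphav_k-\alphav^*\|_2^2=c\,\|\xv_k-\xv^*\|_2^2$.
\end{IEEEproof}

{\em Remarks:}
\begin{itemize}
\item The necessity of $\alphav^*=\Phimat\xv^*$ did not use $\Dmat=c\Imat$, so the first identity in (\ref{eq:ident}) never costs any generality. The second is examined in Section~\ref{Sec:uneven}.
\item When $\Hmat$ is an orthonormal basis, $\Rmat^\dagger=\Rmat\ts$ and the iteration is ISTA with varying thresholds, which is therefore anytime as well (cf.~\cite[Corollary~1]{YJHW}).
\item Under b) alone, (\ref{eq:step1}) and the equality in (\ref{eq:step2}) show that the error does not increase for any $\xi\in(0,2]$.
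\item As in~\cite{YJHW}, the theorem has one threshold per iteration. If cluster $j$ has its own threshold $\lambda_k^{(j)}$, the same proof works with b) replaced by $\sum_j\lambda_k^{(j)}\big(\|\betav_k^{(j)}\|_1-\|\alphav^{*(j)}\|_1\big)\ge0$.
\item Noisy measurements $\yv=\Rmat\alphav^*+\nv$ add $\xi\Rmat^\dagger\nv$ to (\ref{eq:coef}). Under a)--c), the triangle inequality then gives $\|\alphav_{k+1}-\alphav^*\|_2\le\sqrt{\rho}\,\|\alphav_k-\alphav^*\|_2+\xi\|\Rmat^\dagger\nv\|_2$.
\end{itemize}

\subsection{Relation to Earlier Proofs}
\label{Sec:relation}
The proof in~\cite{YJHW} expands the change of the squared error over a whole iteration into three terms, and finds the sign of one of them by means of three index sets and a lemma. This gives monotonicity. A second argument, in two cases, shows that the residual vanishes or tends to zero, and only then uses the RIP to identify the limit. Measuring the error at $\betav_k$ removes the expansion, H\"older's inequality replaces the index sets and the lemma, and the contraction makes the second argument unnecessary.

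The sign condition behind step 1) is the one found in~\cite{YJHW}. It is the classical obtuse-angle property of the projection onto an $\ell_1$ ball; see Daubechies, Fornasier and Loris~\cite[Lemmas 4.2 and 4.3]{DFL}. Projections onto such balls of varying radius also underlie GAP~\cite{GAP}.

For the coefficient form, step 2) was obtained by Yuan, Jiang and Wilford~\cite[Eq.~(28)]{YJW} through an eigendecomposition of $\Rmat\Rmat\ts$. They do not assume b), and their estimate for the shrinkage loses a factor $4+2m$ when $m$ coefficients are kept. Their theorem therefore needs $(4+2m)\rho<1$, which restricts both $\delta$ and $\xi$. Our contribution is to pair step 2) with the lossless step 1), which proves the theorem of~\cite{YJHW} for its whole range of $\delta$ and $\xi$.

\section{Examples}
\label{Sec:Ex}
The following examples concern the scope of Theorem~\ref{thm:main} and are not used in its proof.

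\subsection{The Conditions Can Be Met}
Let $\Hmat=\Imat$, $\xi=1$ and $\alphav^*=(12,0,0,0)\ts$. Let the rows of $\Amat\in\mathbb{R}^{3\times4}$ be an orthonormal basis of the orthogonal complement of $\vv=(-1,3,1,1)\ts$. Since $\vv$ has no zero entry, any three columns of $\Amat$ are independent, so a) holds with $S^*=3$. The standard initialization is $\alphav_0=\alphav^*+\vv$. If $\alphav_k=\alphav^*+t\vv$ with $0<t\le1$, then $\lambda_k=t$ gives $\betav_k=(12-2t,2t,0,0)\ts$, which satisfies b) and c), and $\alphav_{k+1}=\alphav^*+\frac23t\vv$. The error is thus $(2/3)^k\vv$, so convergence under a)--c) is in general no faster than linear.

\subsection{Uneven Overlap}
\label{Sec:uneven}
The identity $\Hmat\Rmat^\dagger=\Amat\ts$ is asserted in~\cite[Eq.~(28)]{YJHW} for every patch layout. It can fail when $\Dmat$ is not a multiple of $\Imat$, and no proof for the image form can simply omit it.

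\begin{proposition}\label{prop:counter}
There are a $7$-pixel image, two overlapping patches, a matrix $\Amat$ with $\Amat\Amat\ts=\Imat$, and thresholds $\lambda_k>0$ with the following properties. The vector $\alphav^*=\Phimat\xv^*$ is the unique solution of (\ref{eq:bp}), and $\Rmat$ satisfies the two-sided RIP of order $S^*=6$. The image form with $\xi=1$ and $\xv_0=\Amat\ts\yv$ satisfies b) and c), yet $\xv_k=\xv_0\ne\xv^*$ for all $k$.
\end{proposition}

The construction is in Appendix~\ref{App:counter}. The obstacle is that patch shrinkage is nonexpansive in the norm weighted by $\Dmat$, while the measurement update is nonexpansive in the Euclidean norm. A similar mismatch is known for plug-and-play methods~\cite{Nair}. It disappears if $\Amat\ts$ in (\ref{eq:image}) is replaced by $\Hmat\Rmat^\dagger=\Dmat^{-1}\Amat\ts(\Amat\Dmat^{-1}\Amat\ts)^{-1}$. Appendix~\ref{App:main} then gives (\ref{eq:rate}) for every patch layout, provided $\alphav^*=\Phimat\xv^*$.

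\section{Conclusion}
\label{Sec:Col}
The anytime property of SLOPE has been derived from one inequality for each half of an iteration. The argument is much shorter than the original, uses fewer hypotheses, and yields a linear rate whose bound is best at $\xi=1$. It carries over to overlapping patches in the image domain, where uneven coverage in general calls for a weighted measurement update.

\appendices

\section{Proof of Theorem~\ref{thm:main}}
\label{App:main}
\begin{IEEEproof}
Condition a) gives $0<1-\delta\le\|\Rmat\|^2$, and $0<\xi(2-\xi)\le1$, so $\rho\in[0,1)$. Fix $k$ and put $\uv=\betav_k-\alphav^*$ and $\gv=\alphav_k-\betav_k$.

1) By (\ref{eq:shrink}), $|g_i|\le\lambda_k$ and $g_i\beta_{k,i}=\lambda_k|\beta_{k,i}|$ for all $i$. Hence $\gv\ts\uv\ge\lambda_k\|\betav_k\|_1-\lambda_k\|\alphav^*\|_1\ge0$ by b), and so
\begin{equation}\label{eq:step1}
\|\uv\|_2^2\le\|\uv+\gv\|_2^2=\|\alphav_k-\alphav^*\|_2^2.
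\end{equation}

2) Let $\Pmat=\Rmat^\dagger\Rmat$, an orthogonal projector with $\Rmat\Pmat=\Rmat$. By c), $\uv$ has at most $S^*$ nonzero entries, so a) gives $(1-\delta)\|\uv\|_2^2\le\|\Rmat\Pmat\uv\|_2^2\le\|\Rmat\|^2\|\Pmat\uv\|_2^2$. Since $\uv\ts\Pmat\uv=\|\Pmat\uv\|_2^2$,
\begin{equation}\label{eq:step2}
\|\uv-\xi\Pmat\uv\|_2^2=\|\uv\|_2^2-\xi(2-\xi)\|\Pmat\uv\|_2^2\le\rho\,\|\uv\|_2^2.
\end{equation}
As $\yv-\Rmat\betav_k=-\Rmat\uv$, the new error $\alphav_{k+1}-\alphav^*$ equals $\uv-\xi\Pmat\uv$ in the coefficient form. In the image form it equals, by (\ref{eq:ident}), the orthogonal projection $\Phimat\Hmat(\uv-\xi\Pmat\uv)$, whose norm is no larger. Thus (\ref{eq:step1}) and (\ref{eq:step2}) give (\ref{eq:rate}).
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:counter}}
\label{App:counter}
\begin{IEEEproof}
Take the patches of pixels $(1,2,3,4)$ and $(4,5,6,7)$, each with the Hadamard basis
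\[
\frac12\begin{bmatrix}1&1&1&1\\1&-1&1&-1\\1&1&-1&-1\\1&-1&-1&1\end{bmatrix}.
\]
Set
\[
\xv^*=(68,0,68,0,0,0,0)\ts,\qquad \vv=(-16,19,-13,20,-13,19,-16)\ts,
\]
and let the rows of $\Amat\in\mathbb{R}^{6\times7}$ be an orthonormal basis of the orthogonal complement of $\vv$. Then $\alphav^*=\Phimat\xv^*=(68,68,0,0,0,0,0,0)\ts$, so $K^*=2$ and $\|\alphav^*\|_1=136$.

{\em The RIP.} The null space of $\Rmat$ has dimension two. It is spanned by
\[
\wv=\Phimat\vv=(5,-34,-2,-1,5,34,2,-1)\ts,\qquad \zv=(1,-1,-1,1,-1,-1,-1,-1)\ts,
\]
because $\Hmat\wv=\vv$ and $\Hmat\zv=\mathbf{0}$. The eight ratios $w_i/z_i$ are distinct, so a nonzero null vector has at most one zero entry. Any six columns of $\Rmat$ are therefore independent. There are finitely many choices of columns, so a) holds with $S^*=6$ and some $\delta\in(0,1)$. The upper RIP bound follows from $\|\Rmat\|\le1$.

{\em Minimality.} The vector $\pv=(1,1,-\frac{29}{36},0,0,\frac{29}{36},0,0)\ts$ is orthogonal to $\wv$ and $\zv$. Every $\alphav$ with $\Rmat\alphav=\yv$ thus satisfies $\|\alphav\|_1\ge\pv\ts\alphav=\pv\ts\alphav^*=136$. Equality confines $\alphav$ to its first two entries, and then $\alphav=\alphav^*$ by a).

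{\em The iterates.} We have $\Amat\ts\Amat=\Imat-\vv\vv\ts/\|\vv\|_2^2$ and $\vv\ts\xv^*=-1972=-\|\vv\|_2^2$. Hence $\xv_0=\xv^*+\vv$ and $\alphav_0=\alphav^*+\wv$. The threshold $\lambda_0=2$ gives
\[
\betav_0=(71,32,0,0,3,32,0,0)\ts,\qquad \Hmat\betav_0=\tfrac12(103,39,103,37,-29,35,-29)\ts.
\]
Here $\|\betav_0\|_1=138\ge136$ and $m_0+K^*=6$, as b) and c) require. Moreover $\vv\ts\Hmat\betav_0=0$, so $\Amat\ts\Amat\Hmat\betav_0=\Hmat\betav_0$, and (\ref{eq:image}) with $\xi=1$ gives $\xv_1=\Amat\ts\yv=\xv_0$. With $\lambda_k=2$ for all $k$, every iteration repeats the first.
\end{IEEEproof}

\end{document}
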